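\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[ruled]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\var}{\mathrm{var}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Restarting on the Same Trajectory: The Minimax Efficiency of\\
Linear Two-Time-Scale Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what linear two-time-scale stochastic approximation gains if a restart may
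return to samples that were already used. Given a Markov trajectory of length $N$
and a budget of $KN$ iterations, we compare the mean square errors of the last
iterates, as $N\to\infty$, with the asymptotic variances of the solution of the
empirical equations. Suppose that the fast matrix and its Schur complement are
symmetric, as in gradient temporal difference learning, with condition numbers at
most $\kappa_1$ and $\kappa_2$, and let $L=\log(\kappa_1\kappa_2)$. We show that the
best worst-case ratio, over all data-independent orders of the samples and all
predetermined step sizes that do not overshoot, is
\[
\Big(1+O\Big(\frac{\log L}{L}\Big)\Big)F\Big(\frac LK\Big),\qquad
F(h)=\frac h4\sum_{n\in\Z}\frac1{\cosh^2(nh/2)},
\]
uniformly in $K$. One pass therefore loses a factor of about $L/4$, and the loss
disappears exponentially fast once $K$ exceeds $L$. The lower bound comes from the
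optimality of equally spaced points in an energy minimization problem. The two
condition numbers multiply because the coupling forces the two variables to use
essentially disjoint sets of iterations.
\end{abstract}

\section{Introduction}
Two-time-scale stochastic approximation ({\sf SA}) solves a pair of coupled equations
from noisy samples, moving one unknown with large steps and the other with small
steps. Its best known use is gradient temporal difference ({\sf GTD}) learning
\cite{Sutton}, where the samples form one trajectory of a Markov chain. Doan
\cite{Doan} bounded the mean square error of the linear method and proposed to
restart it. After each epoch the iterates are kept and the step sizes return to
their initial values, which removes the initial error more quickly.

A restart could also reset a second counter, the index of the sample. A trajectory
often costs far more than the arithmetic done on it, so this is a natural thing to
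try, and it affects the variance rather than the initial error. We are led to the
following question.
\begin{quote}
\emph{If the method may go $K$ times through a trajectory, with any step sizes and in
any order, how accurate can its last iterates be?}
\end{quote}
We answer it with an explicit formula. The case $K=1$ gives the best that can be done
by restarting or otherwise reshaping the two step sizes on fresh samples.

\subsection{Related works}
The covariance of the last iterates under polynomial step sizes was found by Konda
and Tsitsiklis \cite{KT}. For Markovian noise, the rate $k^{-2/3}$ of \cite{Doan} was
improved to $1/k$ for the slow iterate in \cite{Kaledin}, and \cite{Haque} obtained the
exact leading term. With harmonic step sizes this term can exceed the optimal one by
a factor of order $\kappa_2$. The loss can be removed by changing the method, through
a matrix gain or through averaging \cite{PJ,KT,MP,Butyrin}. Our subject is the
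recursion itself, with scalar step sizes and no averaging.

For one-pass stochastic gradient descent on quadratics, step decay and related
schedules reduce the loss to $O(\log\kappa)$ \cite{Ge,Pan}. For multi-pass linear
regression, \cite{Yan} shows that the optimal constant is reached in the limit of
infinitely many passes. Data orders have mostly been compared through the
optimization error. With a constant step size, reshuffling is then better than a
fixed random order \cite{SS}, although \cite{DeSa} finds the opposite for the
Kaczmarz method on Gaussian data. Replay of a Markov trajectory is used in
\cite{Nakul} to adapt to an unknown mixing time. To our knowledge, the optimal
constant for a given number of passes, over all step sizes and orders, has not been
determined, even with one time scale.

We borrow two ideas from approximation theory. The first is that equally spaced
nodes in a logarithmic variable give very accurate exponential sums for $1/\lambda$
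\cite{BH,TW}. The second is the linear programming bound for energy, which Cohn and
Kumar \cite{CK} showed to be sharp for $\Z$.

\subsection{Main Contribution}
Theorem \ref{thm:main} determines the minimax ratio for every budget $K$, up to a
factor that tends to one as the condition numbers grow. Its lower bound holds for
every order of the samples. It assumes neither monotone step sizes nor a separation
of the time scales. We also show that the two usual randomized orders, reshuffling
and uniform replay, cannot attain it with any admissible step sizes. The upper bound
is attained by an explicit scheme. Theorem \ref{thm:cov} gives the limiting
covariances of this scheme under multiplicative Markovian noise, with no symmetry
assumption.

Section \ref{sec:setup} states the problem. Section \ref{sec:main} gives the main
theorem and proves the lower bounds, and Section \ref{sec:scheme} presents the scheme.
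The technical lemmas are proved in Section \ref{sec:lemmas} and in the Appendix.

\section{Linear two-time-scale stochastic approximation with replay}\label{sec:setup}
We seek the solution $Z^*=(X^*,Y^*)$ of
\[
\A_{11}X^*+\A_{12}Y^*=b_1,\qquad \A_{21}X^*+\A_{22}Y^*=b_2,
\]
written $\A Z^*=b$, from samples $\xi_0,\dots,\xi_{N-1}$. A \emph{scheme with budget}
$K>0$ specifies for each $N$ a number $T\le KN$ of iterations, deterministic step
sizes $\alpha_k,\beta_k\ge0$, and an order
$\pi:\{0,\dots,T-1\}\to\{0,\dots,N-1\}$. The order may be random, but it is
independent of the samples. From a fixed point $Z_0=(X_0,Y_0)$ the scheme runs
\begin{equation}\label{eq:alg}
\begin{aligned}
X_{k+1}&=X_k-\alpha_k\big(\A_{11}(\xi_{\pi(k)})X_k+\A_{12}(\xi_{\pi(k)})Y_k-b_1(\xi_{\pi(k)})\big),\\
Y_{k+1}&=Y_k-\beta_k\big(\A_{21}(\xi_{\pi(k)})X_k+\A_{22}(\xi_{\pi(k)})Y_k-b_2(\xi_{\pi(k)})\big).
\end{aligned}
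\end{equation}
As in \cite{KT,Doan}, we measure the error by the residual variables
\[
\hat X_k=X_k-\A_{11}^{-1}(b_1-\A_{12}Y_k),\qquad \hat Y_k=Y_k-Y^*.
\]
We write $\M_1=\A_{11}$, $\B=\A_{21}\A_{11}^{-1}$ and $\M_2=\Delta=\A_{22}-\B\A_{12}$.
Unless stated otherwise, limits are taken as $N\to\infty$ with everything else fixed.

\subsection{Motivating applications}
For the {\sf GTD2} method of \cite{Sutton}, $\A_{11}$ is the second moment matrix of
the features, $\A_{21}=-\A_{12}^\top$ and $\A_{22}=0$. Thus $\A_{11}$ and
$\Delta=\A_{12}^\top\A_{11}^{-1}\A_{12}$ are both symmetric. In this setting
\eqref{eq:alg} is {\sf GTD} with experience replay, and solving the empirical
equations gives the least squares estimator {\sf LSTD}. Our question becomes how much
replay {\sf GTD} needs in order to match {\sf LSTD}.

\subsection{Main assumptions}
\begin{assump}\label{as:1}
The sequence $\{\xi_t\}$ is a Markov chain with kernel $\mathsf P$, stationary law
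$\mu$ and any initial law, and
$\sup_\xi\|\mathsf P^t(\xi,\cdot)-\mu\|_{\rm TV}$ decays geometrically in $t$.
\end{assump}
\begin{assump}
The functions $\A_{ij}(\cdot)$ and $b_i(\cdot)$ are bounded, with $\mu$-means
$\A_{ij}$ and $b_i$.
\end{assump}
\begin{assump}\label{as:3}
All eigenvalues of $\M_1$ and $\M_2$ have positive real part.
\end{assump}

Let $g(\xi)=(g_1(\xi),g_2(\xi))=b(\xi)-\A(\xi)Z^*$, and put
\[
\zeta_1=g_1,\quad \zeta_2=g_2-\B g_1,\quad
\Gamma_i=\lim\frac1N\operatorname{Cov}\Big(\sum_{t<N}\zeta_i(\xi_t)\Big),\quad
\Sigma_i=\M_i^{-1}\Gamma_i\M_i^{-\top}.
\]
The solution of the empirical equations $\sum_t\A(\xi_t)Z=\sum_tb(\xi_t)$ has
residuals $N^{-1}\M_i^{-1}\sum_t\zeta_i(\xi_t)$ to first order. Their asymptotic
covariances $\Sigma_i/N$ are our benchmark.

Fix $\gamma_i>0$ and $\kappa_i\ge1$. Let $\mathcal C$ be the class of problems
satisfying Assumptions \ref{as:1}--\ref{as:3}, with any $Z_0$, in which $\M_i$ is
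symmetric with spectrum in $[\gamma_i,\kappa_i\gamma_i]$ for $i=1,2$. A scheme is
\emph{admissible} if it does not overshoot, that is,
$\alpha_k\kappa_1\gamma_1\le1$ and $\beta_k\kappa_2\gamma_2\le1$ for all $k$ once $N$
is large. Its \emph{variance ratio} $\Vc$ is the least number such that
\begin{equation}\label{eq:ratio}
\limsup N\,\E\|\hat X_T\|^2\le \Vc\tr\Sigma_1,\qquad
\limsup N\,\E\|\hat Y_T\|^2\le \Vc\tr\Sigma_2
\end{equation}
for every problem in $\mathcal C$, with $\Vc=\infty$ if there is no such number. Let
$\Vc^*(K)$ be the infimum of $\Vc$ over admissible schemes with budget $K$.

\subsection{Main observations}
We first describe the argument informally. Consider a mode of $\Delta$ with
eigenvalue $\lambda$, and let $v_k=\sum_{j\ge k}\beta_j$. Iteration $k$ gives its
sample a weight of about $\beta_ke^{-\lambda v_k}$ in the final error. The total weight
of sample $t$ is the sum of these terms over $\pi(k)=t$, and the benchmark is attained
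when all the totals are equal.

Square the totals and integrate over $\log\lambda$. Each iteration becomes a charge
$\beta_k/v_k$ at the position $\log v_k$, and two charges repel when they use the same
sample. Their potential is the logistic density
\[
f(x)=\frac{e^x}{(1+e^x)^2}=\frac1{4\cosh^2(x/2)}.
\]
The positions must cover an interval of length $\log\kappa_2$. The fast variable needs
a second interval, of length $\log\kappa_1$, and an iteration cannot serve both. So
each sample has on average $K$ charges on a total length $L=\log(\kappa_1\kappa_2)$.
The energy is smallest when they are equally spaced at distance $h=L/K$. This leads to
\begin{equation}\label{eq:F}
F(h)=h\sum_{n\in\Z}f(nh)=1+2\sum_{n\ge1}\frac{2\pi^2n/h}{\sinh(2\pi^2n/h)}.
\end{equation}
The second form follows by Poisson summation, since $f$ has Fourier transform
$\pi\omega/\sinh(\pi\omega)$. It shows that $F\ge1$ and that $F$ increases. The first
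form shows that $F(h)/h$ decreases.

\section{Minimax error bounds}\label{sec:main}
By \emph{uniform replay} we mean that the $\pi(k)$ are independent and uniform. By
\emph{reshuffling} we mean that $K$ is an integer and that successive blocks of $N$
iterations follow independent uniform permutations.

\begin{thm}\label{thm:main}
Let $L=\log(\kappa_1\kappa_2)$, $K>0$ and $R\ge4$. Put $L_-=L-4\log R$ and
$L_+=L+4\log R+2$. Then
\begin{equation}\label{eq:upper}
\Vc^*(K)\le e^{4/R}F(L_+/K),
\end{equation}
and if $L_->0$,
\begin{equation}\label{eq:lower}
\Vc^*(K)\ge\Big(1-\frac3{R^2}\Big)\frac{L_-F(L_-/K)-3}{L}.
\end{equation}
Consequently, as $L\to\infty$ and uniformly in $K$,
\begin{equation}\label{eq:law}
\Vc^*(K)=\Big(1+O\Big(\frac{\log L}L\Big)\Big)F\Big(\frac LK\Big).
\end{equation}
For admissible schemes that use reshuffling or uniform replay, the lower bound
\eqref{eq:lower} holds with $F$ replaced, respectively, by
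\[
F_{\rm sh}(h)=1+\frac h4-\frac2h\log\cosh\frac h2,\qquad F_{\rm un}(h)=1+\frac h4 .
\]
\end{thm}
To obtain \eqref{eq:law}, take $R=L$ and use the monotonicity of $F(h)/h$.

\begin{remark}
The product $\kappa_1\kappa_2$ is due to the coupling. Two uncoupled recursions could
run side by side, each with the step sizes of the slow stage of Algorithm
\ref{alg:1}, and only $\max\{\kappa_1,\kappa_2\}$ would matter. Lemma \ref{lem:sep}
shows that this fails as soon as $X$ has to follow $Y$.
\end{remark}

\subsection{Choice of the number of passes}
As $h\to\infty$ we have $F(h)\sim h/4$. Hence
$\Vc^*(1)\sim\frac14\log(\kappa_1\kappa_2)$, and Algorithm \ref{alg:1} attains this
value with $\pi(k)=k$. For a fixed $K$ and large $L$, the loss is $K$ times smaller.
In this regime a replayed sample is worth as much as a new one.

As $h\to0$,
\[
F(h)-1\sim\frac{8\pi^2}he^{-2\pi^2/h},\qquad F_{\rm sh}(h)-1\sim\frac{h^3}{96},\qquad
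F_{\rm un}(h)-1=\frac h4 .
\]
Letting first $L\to\infty$ and then $\delta\to0$, we see that the ratio $1+\delta$
takes $(1+o(1))L\log(1/\delta)/(2\pi^2)$ passes. Reshuffling needs at least of order
$L\delta^{-1/3}$ passes, and uniform replay at least of order $L/\delta$. Some values
are given below.
\begin{center}
\begin{tabular}{c|lll}
$K$ & $F(L/K)$ & $F_{\rm sh}(L/K)$ & $F_{\rm un}(L/K)$\\\hline
$L/4$ & $1.14$ & $1.34$ & $2$\\
$L/2$ & $1.002$ & $1.066$ & $1.5$\\
$L$ & $1.0000002$ & $1.010$ & $1.25$
\end{tabular}
\end{center}

\subsection{Proof of the lower bounds in Theorem \ref{thm:main}}
Fix an admissible scheme with budget $K$ and $\Vc<\infty$. Write $\eta_{1,k}=\alpha_k$
and $\eta_{2,k}=\beta_k$, and for $\lambda\in[\gamma_i,\kappa_i\gamma_i]$ define
\begin{gather*}
v_{i,k}=\sum_{j\ge k}\eta_{i,j},\qquad
\Pi_{i,k}(\lambda)=\prod_{j>k}(1-\lambda\eta_{i,j})\in[0,1],\\
S_{i,t}(\lambda)=\sum_{k:\pi(k)=t}\eta_{i,k}\Pi_{i,k}(\lambda),\qquad
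\rho_i(\lambda)=N\lambda^2\,\E\sum_{t<N}S_{i,t}(\lambda)^2 .
\end{gather*}
We use three lemmas. The first collects what diagonal problems tell us.

\begin{lem}\label{lem:diag}
For $i=1,2$ we have $\Pi_{i,-1}(\gamma_i)\to0$, $v_{i,0}\to\infty$,
$\limsup\rho_i(\gamma_i)\le\Vc$, and
\[
\limsup\int_{\gamma_i}^{\kappa_i\gamma_i}\rho_i(\lambda)\frac{d\lambda}\lambda\le\Vc\log\kappa_i .
\]
For each fixed $U$, uniformly in $\lambda$ and in the $k$ with $v_{i,k+1}\le U$, we have
$\eta_{i,k}\to0$ and $\Pi_{i,k}(\lambda)=(1+o(1))e^{-\lambda v_{i,k}}$.
\end{lem}

The second lemma states that the two variables cannot share iterations.

\begin{lem}\label{lem:sep}
Suppose that $\kappa_1>1$, and fix $U>0$. There are deterministic sets $\Ic=\Ic_N$ of
iterations such that
\[
\sum_{k\in\Ic}\beta_k\to0,\qquad \sum_{k\notin\Ic,\ v_{1,k}\le U}\alpha_k\to0 .
\]
\end{lem}

The third lemma supplies the auxiliary function for the linear programming bound.
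It is a version, for our potential, of the one-dimensional construction in
\cite{CK}; see also \cite{CLV}.

\begin{lem}\label{lem:aux}
For each $h>0$ there is a decomposition $f=f_0+r$ into continuous integrable
functions such that $f_0$ is positive definite, $r\ge0$, and
$h\,r(0)+1-\int r=F(h)$.
\end{lem}

\begin{proof}[Proof of the lower bounds]
Choose $L_1,L_2$ with $L_1+L_2=L_-$ and $0\le L_i\le\max\{\log\kappa_i-2\log R,0\}$,
and let $h=L_-/K$. If $L_1>0$, take $\Ic$ from Lemma \ref{lem:sep} with
$U=1/\gamma_1$. Otherwise let $\Ic=\emptyset$. Set
$x_{i,k}=\log(\kappa_i\gamma_iv_{i,k}/R)$ and define the disjoint sets
\[
\Kc_1=\{k\in\Ic:0<x_{1,k}<L_1\},\qquad \Kc_2=\{k\notin\Ic:0<x_{2,k}<L_2\}.
\]
For $k\in\Kc_i$ write $x_k=x_{i,k}$ and $m_k=\eta_{i,k}/v_{i,k}$. Let
$\nu_i=\sum_{k\in\Kc_i}m_k\delta_{x_k}$. By Lemma \ref{lem:diag} these are Riemann sums
for $dv/v$, and by Lemma \ref{lem:sep} the restrictions involving $\Ic$ remove a mass
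$o(1)$. Hence $\nu_i$ converges weakly to Lebesgue measure on $[0,L_i]$. Since
$|\Kc_1|+|\Kc_2|\le KN$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
N\sum_{k\in\Kc_1\cup\Kc_2}m_k^2\ge L_-h-o(1).
\end{equation}

\emph{Reduction to an energy.} Let $k,l\in\Kc_i$ and $\sigma=v_{i,k}+v_{i,l}$. Then
$\gamma_i\sigma\le2/R$ and $\kappa_i\gamma_i\sigma\ge2R$. The function $(1+x)e^{-x}$
decreases on $[0,\infty)$, is at least $1-x^2/2$, and is at most $R^{-2}$ at $x=2R$.
Therefore
\[
\int_{\gamma_i}^{\kappa_i\gamma_i}\lambda e^{-\lambda\sigma}d\lambda
=\frac{(1+\gamma_i\sigma)e^{-\gamma_i\sigma}-(1+\kappa_i\gamma_i\sigma)e^{-\kappa_i\gamma_i\sigma}}{\sigma^2}
\ge\frac{1-3/R^2}{\sigma^2}.
\]
Also $\eta_{i,k}\eta_{i,l}/\sigma^2=m_km_lf(x_k-x_l)$. All terms of $S_{i,t}$ are
nonnegative, so we may discard those outside $\Kc_i$. Lemma \ref{lem:diag} now yields
\begin{equation}\label{eq:energy}
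L\Vc\ge\Big(1-\frac3{R^2}\Big)\limsup\Ec,\qquad
\Ec=N\,\E\sum_{i=1}^2\ \sum_{\substack{k,l\in\Kc_i\\ \pi(k)=\pi(l)}}m_km_lf(x_k-x_l).
\end{equation}
To bound $\Ec$ we use
\begin{equation}\label{eq:G}
G(m):=\int_0^m\!\!\int_0^mf(x-y)\,dx\,dy=2\log\cosh\frac m2\ge m-\log4 .
\end{equation}

\emph{Arbitrary orders.} Split $f$ as in Lemma \ref{lem:aux}. In the part containing
$r$ we keep only the terms $k=l$. For the other part, write $\nu_i=\sum_{t<N}\nu_i^t$,
where $\nu_i^t$ collects the iterations with $\pi(k)=t$. The form
$\mathcal Q(\nu)=\iint f_0(x-y)\,d\nu\,d\nu$ is positive semidefinite, so
$N\sum_t\mathcal Q(\nu_i^t)\ge\mathcal Q(\nu_i)$ for every $\pi$. By \eqref{eq:cs},
weak convergence and \eqref{eq:G},
\[
\liminf\Ec\ge r(0)L_-h+\sum_{i=1}^2\Big(G(L_i)-L_i\int r\Big)\ge L_-F(h)-2\log4 .
\]
Since $2\log4<3$, this and \eqref{eq:energy} prove \eqref{eq:lower}.

\emph{Uniform replay.} Two distinct iterations use the same sample with probability
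$1/N$, and $f(0)=1/4$. Hence
\[
\Ec=\frac{N-1}4\sum_km_k^2+\sum_i\iint f(x-y)\,d\nu_i\,d\nu_i\ge L_-F_{\rm un}(h)-3-o(1).
\]

\emph{Reshuffling.} The probability is now $1/N$ for iterations in different blocks
and $0$ for distinct iterations in one block. Let $\nu_{ij}$ be the part of $\nu_i$
from block $j$. Then
\[
\Ec=\frac N4\sum_km_k^2+\sum_i\iint f(x-y)\,d\nu_i\,d\nu_i
-\sum_{i,j}\iint f(x-y)\,d\nu_{ij}\,d\nu_{ij}.
\]
Because $x_{i,k}$ is monotone in $k$, along a subsequence each $\nu_{ij}$ converges to
Lebesgue measure on an interval, say of length $h_{ij}$. Put $h_j=h_{1j}+h_{2j}$, so
that $\sum_{j=1}^Kh_j=L_-$. We apply Cauchy--Schwarz within each block, and use
$G(h_{1j})+G(h_{2j})\le G(h_j)$. This gives
\[
\limsup\Ec\ge L_--3+\sum_{j=1}^K\Big(\frac{h_j^2}4-G(h_j)\Big)\ge L_-F_{\rm sh}(h)-3 .
\]
The last step is Jensen's inequality, which applies because $G''=2f\le1/2$.
\end{proof}

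\section{Replaying two-time-scale {\sf SA}}\label{sec:scheme}
Equal spacing of the charges means that the samples are visited cyclically while the
step size falls smoothly by a factor $e^{-h}$ per pass. The initial error must also be
removed, which we do with a short stretch of larger steps. Both requirements are met
by the profile
\[
p(s)=\begin{cases}s^{-2},&0<s\le1,\\ e^{1-s},&s\ge1,\end{cases}\qquad
P(s)=\int_s^\infty p=\begin{cases}s^{-1},&0<s\le1,\\ e^{1-s},&s\ge1.\end{cases}
\]
Let $q=q_N$ satisfy $q/\log N\to\infty$ and $q\le N^{1/50}$. We have not tried to
optimize this range.

\begin{algorithm}[H]
\caption{Replaying linear two-time-scale {\sf SA}}\label{alg:1}
1. Choose $h>0$ and $0<c_i<d_i$ for $i=1,2$. Set $\ell_i=1+\log(d_i/c_i)$,
$T_i=\lfloor\ell_iN/h\rfloor$, and
$\theta_{i,k}=\frac{hd_i}N\,p\big(\frac1q+\frac{hk}N\big)$ for $0\le k<T_i$.\\
2. Run \eqref{eq:alg} for $T=T_1+T_2$ iterations with $\pi(k)=k\bmod N$, using\\
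\quad (a) slow stage, $0\le k<T_2$: $\alpha_k=q^3/N$ and $\beta_k=\theta_{2,k}$,\\
\quad (b) fast stage, $T_2\le k<T$: $\alpha_k=\theta_{1,k-T_2}$ and $\beta_k=0$.
\end{algorithm}

The budget is $K=(\ell_1+\ell_2)/h$. For large $N$ both step sizes are nonincreasing
and at most $q^3/N$, and $\beta_k\le hd_2\alpha_k/q$. In particular the scheme is
admissible. Define
\[
w_i(s)=hd_i\,p(s)\,\M_i\,e^{-(d_iP(s)-c_i)\M_i}\quad\text{for }0<s\le\ell_i,\qquad
\W_i(s)=\sum_{j\in\Z}w_i(s+jh),
\]
where $w_i=0$ outside $(0,\ell_i]$.

\begin{thm}\label{thm:cov}
Under Assumptions \ref{as:1}--\ref{as:3}, the output of Algorithm \ref{alg:1} satisfies
\[
N\,\E[\hat X_T\hat X_T^\top]\to\frac1h\int_0^h\W_1\Sigma_1\W_1^\top ds,\qquad
N\,\E[\hat Y_T\hat Y_T^\top]\to\frac1h\int_0^h\W_2\Sigma_2\W_2^\top ds .
\]
\end{thm}

For a finite sequence of matrices let
$\|V\|_\var=\max_k\|V_k\|+\sum_k\|V_{k+1}-V_k\|$. Summation by parts gives
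\begin{equation}\label{eq:abel}
\Big\|\sum_kV_kz_k\Big\|\le\|V\|_\var\max_n\Big\|\sum_{k\le n}z_k\Big\| ,
\end{equation}
and the same holds for $L^2$ norms when the $z_k$ are random. Put
$\U_{i,k}=\theta_{i,k}\prod_{k<j<T_i}(\I-\theta_{i,j}\M_i)$.

\begin{lem}\label{lem:profile}
For $i=1,2$ we have $\|\U_i\|_\var=O(1/N)$ and
$\|\prod_{j<T_i}(\I-\theta_{i,j}\M_i)\|=O(N^{-2})$. Moreover,
$N\U_{i,k}\M_i\to w_i(s)$ whenever $hk/N\to s\in(0,\ell_i)$.
\end{lem}

\begin{lem}\label{lem:linear}
Up to errors that are $o(N^{-1/2})$ in $L^2$,
\[
\hat X_T=\sum_{k<T_1}\U_{1,k}\,\zeta_1(\xi_{\pi(T_2+k)}),\qquad
\hat Y_T=\sum_{k<T_2}\U_{2,k}\,\zeta_2(\xi_{\pi(k)}).
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
For a bounded function $\zeta$ with $\mu$-mean zero, the function
$\bar\zeta=\sum_{n\ge0}\mathsf P^n\zeta$ is bounded, and
\begin{equation}\label{eq:poisson}
\zeta(\xi_t)=\epsilon_{t+1}+\bar\zeta(\xi_t)-\bar\zeta(\xi_{t+1}),\qquad
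\epsilon_{t+1}=\bar\zeta(\xi_{t+1})-\mathsf P\bar\zeta(\xi_t).
\end{equation}
The $\epsilon_t$ are bounded martingale differences. For $\zeta=\zeta_i$, their
covariances tend to $\Gamma_i$ as $t\to\infty$.

Grouping terms by sample, we write each sum in Lemma \ref{lem:linear} as
$\sum_{t<N}V_t\zeta_i(\xi_t)$. The number of passes is bounded, so
$\|V\|_\var=O(1/N)$. By \eqref{eq:abel} and \eqref{eq:poisson} the sum equals
$\sum_tV_t\epsilon_{t+1}+O(1/N)$. Thus $N$ times its second moment matrix is
\[
\frac1N\sum_{t<N}(NV_t\M_i)\,\Sigma_i\,(NV_t\M_i)^\top+o(1).
\]
This expression is unchanged by a cyclic shift of $t$, so we may take
$V_t=\sum_{j\ge0}\U_{i,t+jN}$. By Lemma \ref{lem:profile},
$NV_{\lfloor sN/h\rfloor}\M_i\to\W_i(s)$ boundedly for almost every $s\in(0,h)$. The
claim follows.
\end{proof}

\begin{proof}[Proof of the upper bound \eqref{eq:upper}]
Take $d_i=R/\gamma_i$, $c_i=1/(R\kappa_i\gamma_i)$ and $h=L_+/K$. Then
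$\ell_1+\ell_2=L_+$, so the budget is $K$. For a problem in $\mathcal C$, the matrix
$\W_i(s)$ is diagonal in an orthonormal eigenbasis of $\M_i$. By Theorem
\ref{thm:cov}, it suffices to prove $h^{-1}\int_0^h\W_i^2\,ds\le e^{4/R}F(h)$ when
$\M_i$ is a scalar $\lambda\in[\gamma_i,\kappa_i\gamma_i]$.

Let $u=\lambda d_i\ge R$ and $\psi(x)=\exp(x-e^x)$. For $1\le s\le\ell_i$ we have
$w_i(s)=e^{\lambda c_i}h\,\psi(\log u+1-s)$. For $s=1-x\in(0,1)$, the logarithm of the
left side divided by the right side is
\begin{align*}
-2\log(1-x)-x-u\Big(\frac1{1-x}-e^x\Big)
&=x+\sum_{n\ge2}\Big(\frac2n-u\Big(1-\frac1{n!}\Big)\Big)x^n\\
&\le x-\Big(\frac u2-1\Big)x^2\le\frac1{2u-4}\le\frac1R .
\end{align*}
As $\lambda c_i\le1/R$, we get $0\le w_i(s)\le e^{2/R}h\,\psi(\log u+1-s)$ for all $s$.
Finally $\int\psi(x)\psi(x+y)\,dx=f(y)$, and so
\[
\frac1h\int_0^h\Big(h\sum_{j\in\Z}\psi(x+jh)\Big)^2dx=h\sum_{n\in\Z}f(nh)=F(h).\qedhere
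\]
\end{proof}

\begin{remark}
Algorithm \ref{alg:1} restarts the trajectory but never the step sizes. Restarting
harmonic step sizes at every pass is much worse. Suppose that the last pass of an
admissible scheme uses $\beta_0/(k+k_0)$, $0\le k<N$, with $\beta_0$ and $k_0$ fixed.
Keeping only this pass in $\rho_2$ gives the classical ratio $x^2/(2x-1)$, where
$x=\lambda\beta_0$, or $\infty$ if $x\le1/2$. Optimizing over $\beta_0$ leaves
$\Vc\ge(\kappa_2+1)^2/(4\kappa_2)$, whatever the value of $K$.
\end{remark}

\section{Proofs of Technical Lemmas \ref{lem:diag}, \ref{lem:sep}, \ref{lem:profile}
and \ref{lem:linear}}\label{sec:lemmas}
The letters $C$ and $a$ denote positive constants that do not depend on $N$, and $N$
is taken large. In the first two proofs $X$ and $Y$ are scalars, $\A(\xi)=\A$,
$Z^*=0$, and the $\xi_t$ are independent uniform signs.

\subsection{Proof of Lemma \ref{lem:diag}}
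Take $\A=\operatorname{diag}(\lambda_1,\lambda_2)$, $b_1(\xi)=b_2(\xi)=\xi$ and
$Z_0=(1,1)$. Then $\Sigma_i=\lambda_i^{-2}$, and the $i$th residual at time $T$ is
$\Pi_{i,-1}(\lambda_i)+\sum_tS_{i,t}(\lambda_i)\xi_t$. We drop the index $i$. By
\eqref{eq:ratio}, $\Pi_{-1}(\lambda)\to0$ and $\limsup\rho(\lambda)\le\Vc$ for each
$\lambda$. Since $S_t$ is nonincreasing in $\lambda$, we have
$\rho(\lambda)\le\kappa^2\rho(\gamma)\le C$. The reverse Fatou lemma gives the
integral bound.

By nonnegativity, $\sum_k\eta_k^2\Pi_k(\gamma)^2\le C/N$. Suppose that some $k$ has
$v_{k+1}\le U$ and $\gamma\eta_k>1/2$, and take the largest one. As $1-x\ge e^{-2x}$ on
$[0,1/2]$, we have $\Pi_k(\gamma)\ge e^{-2\gamma U}$. Then $\eta_k^2=O(1/N)$, a
contradiction. Hence every $k$ with $v_{k+1}\le U$ has
$\Pi_k(\gamma)\ge e^{-2\gamma U}$. This excludes $k=-1$, so $v_0>U$. It also shows that
the sum of $\eta_k^2$ over these $k$ is $O(1/N)$, which gives the remaining claims.
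\qed

\subsection{Proof of Lemma \ref{lem:sep}}
Take $\A_{11}=\A_{12}=\lambda\in[\gamma_1,\kappa_1\gamma_1]$, $\A_{21}=0$,
$\A_{22}=\gamma_2$, $b_1(\xi)=0$, $b_2(\xi)=\xi$ and $Z_0=0$. Then $\Sigma_1=0$, so
$N\,\E\hat X_T^2\to0$. We have $Y_k=\sum_ty_k(t)\xi_t$, where the vectors
$y_k\in[0,\infty)^N$ satisfy
\[
y_0=0,\qquad y_{k+1}(t)=(1-\gamma_2\beta_k)y_k(t)+\beta_k\mathbf 1\{\pi(k)=t\}.
\]
Thus $\|y_k\|_1\le1/\gamma_2$ and $y_T(t)=S_{2,t}(\gamma_2)$. By Lemma \ref{lem:diag},
\begin{equation}\label{eq:spread}
\|y_T\|_1=\frac{1-\Pi_{2,-1}(\gamma_2)}{\gamma_2}\to\frac1{\gamma_2},\qquad
N\,\E\|y_T\|_2^2\le\frac{\Vc+1}{\gamma_2^2}.
\end{equation}

\emph{Step 1: averages of $y_k$ along the fast clock are close to $y_T$.}
Here $\hat X_T=Y_T-\sum_k\lambda\alpha_k\Pi_{1,k}(\lambda)Y_k$. Since
$\|\cdot\|_1\le\sqrt N\|\cdot\|_2$,
\[
\E\Big\|y_T-\sum_k\lambda\alpha_k\Pi_{1,k}(\lambda)y_k\Big\|_1\to0 .
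\]
Write $v_k=v_{1,k}$. Let $y[u]=y_k$ for $u\in(v_{k+1},v_k]$, and $y[u]=0$ for $u>v_0$.
The step function equal to $\lambda\Pi_{1,k}(\lambda)$ on $(v_{k+1},v_k]$ has integral
at most one and converges pointwise to $\lambda e^{-\lambda u}$. It therefore converges
in $L^1(0,\infty)$, and
\begin{equation}\label{eq:weak}
\E\Big\|\int_0^\infty\varphi(u)\,(y[u]-y_T)\,du\Big\|_1\to0
\end{equation}
for $\varphi(u)=\lambda e^{-\lambda u}$. These functions span a dense subspace of
$L^1(0,\infty)$, because a bounded function whose Laplace transform vanishes on an
interval is zero. As $\|y[u]-y_T\|_1\le2/\gamma_2$, relation \eqref{eq:weak} holds for
all $\varphi\in L^1$. Fix $\varepsilon>0$, and let $\bar y_j$ be the average of $y[u]$
over $(j\varepsilon,(j+1)\varepsilon)$. Then $\E\|\bar y_j-y_T\|_1\to0$ for each $j$.

\emph{Step 2: the slow clock stands still on short stretches.}
For $1\le j\le U/\varepsilon$ define
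\[
I_j=\{k:j\varepsilon\le v_{k+1}\le v_k\le(j+1)\varepsilon\},\qquad
I_j^+=\{k:(j-1)\varepsilon<v_{k+1}<(j+2)\varepsilon\},
\]
and $B_j=\sum_{k\in I_j}\beta_k$. If $y_k$ enters the average $\bar y_{j+1}$ and $y_l$
enters $\bar y_{j-1}$, then $I_j\subseteq\{k,\dots,l-1\}\subseteq I_j^+$. For
$t\notin\pi(I_j^+)$ the weight of sample $t$ only decays during these iterations, so
$\bar y_{j-1}(t)\le e^{-\gamma_2B_j}\bar y_{j+1}(t)$. Summing over such $t$ gives
\[
(1-e^{-\gamma_2B_j})\,\E\sum_{t\notin\pi(I_j^+)}y_T(t)
\le\E\|\bar y_{j-1}-y_T\|_1+\E\|\bar y_{j+1}-y_T\|_1\to0 .
\]
Let $\delta=1/(4\Vc+4)$, and call $j$ \emph{short} if $|I_j^+|\le\delta N$. For short
$j$, Cauchy--Schwarz and \eqref{eq:spread} give
$\E\sum_{t\in\pi(I_j^+)}y_T(t)\le1/(2\gamma_2)$. The expectation on the left above is
then at least $1/(2\gamma_2)-o(1)$, and hence $B_j\to0$.

Let $\Ic$ be the union of the $I_j$ over short $j$. Then $\sum_{k\in\Ic}\beta_k\to0$.
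Each iteration lies in at most three sets $I_j^+$, so at most $3K/\delta$ indices are
not short. An iteration $k\notin\Ic$ with $v_k\le U$ either lies in $I_j$ for such an
index, or has $v_k\le\varepsilon$, or crosses a multiple of $\varepsilon$. There are at
most $U/\varepsilon$ iterations of the last kind, and each has $\alpha_k=o(1)$. Thus
\[
\sum_{k\notin\Ic,\ v_k\le U}\alpha_k\le(1+3K/\delta)\varepsilon+o(1).
\]
Letting $\varepsilon$ tend to zero slowly enough with $N$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:profile}}
By the Lyapunov equation there are inner product norms $|\cdot|_i$ such that
\begin{equation}\label{eq:lyap}
|\I-\eta\M_i|_i\le1-2a\eta\quad\text{for all small }\eta\ge0 .
\end{equation}
Drop the index $i$, and let $s_k=1/q+hk/N$. Since $p$ decreases,
$\sum_{j\ge k}\theta_j\ge dP(s_k)-c$. Also $\max_k\theta_k\le Cq^2/N$. So the products of
$\I-\theta_j\M$ over $j\ge k$ and over $j>k$ have norm at most $Ce^{-a/s_k}$. For $k=0$
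this is $Ce^{-aq}=O(N^{-2})$.

Next, $\theta_k\le Cs_k^{-2}/N$ and $|\theta_{k+1}-\theta_k|\le Cs_k^{-3}/N^2$. The
function $s^{-n}e^{-a/s}$ is bounded for each $n\ge0$. Hence $\|\U_k\|\le C/N$ and
$\|\U_{k+1}-\U_k\|\le C/N^2$. Finally, if $hk/N\to s\in(0,\ell)$, then
$\sum_{j>k}\theta_j\to dP(s)-c$ and $\sum_j\theta_j^2\to0$. The product over $j>k$
therefore tends to $e^{-(dP(s)-c)\M}$. \qed

\subsection{Proof of Lemma \ref{lem:linear}}
After the first pass the iterates depend on the whole trajectory, so conditioning on
the past is of no use. We argue pathwise instead. Let $e_k=Z_k-Z^*$,
$\D_k=\operatorname{diag}(\alpha_k\I,\beta_k\I)$, $\tilde\A_k=\A(\xi_{\pi(k)})-\A$ and
$\tilde g_k=g(\xi_{\pi(k)})$. Then
\begin{equation}\label{eq:err}
e_{k+1}=(\I-\D_k\A)e_k+\D_k\tilde g_k-\D_k\tilde\A_ke_k .
\end{equation}
Put $\Phi_{k,s}=(\I-\D_{k-1}\A)\cdots(\I-\D_s\A)$ and $\mathbf H=\A_{11}^{-1}\A_{12}$.
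The residuals of a vector $z=(z^1,y)$ are $x=z^1+\mathbf Hy$ and $y$. Those of $e_k$
are $\hat X_k$ and $\hat Y_k$.

\emph{Step 1: the mean dynamics.} In residual coordinates, $\I-\D_k\A$ maps $(x,y)$ to
\[
y^+=(\I-\beta_k\Delta)y-\beta_k\A_{21}x,\qquad x^+=(\I-\alpha_k\A_{11})x+\mathbf H(y^+-y).
\]
By \eqref{eq:lyap}, and since $\beta_k/\alpha_k\to0$ uniformly,
\begin{equation}\label{eq:mean}
|x^+|_1\le(1-a\alpha_k)|x|_1+C\beta_k|y|_2,\qquad
|y^+|_2\le(1-2a\beta_k)|y|_2+C\beta_k|x|_1 .
\end{equation}
The norm $(a/C)|x|_1+|y|_2$ therefore contracts by the factor $1-a\beta_k$, and
\begin{equation}\label{eq:Phi}
\|\Phi_{k,s}\|\le C\exp\Big(-a\sum_{j=s}^{k-1}\beta_j\Big).
\end{equation}

\emph{Step 2: removing the multiplicative noise.} We show that
\begin{equation}\label{eq:lin}
\E\Big\|e_T-\sum_{s<T}\Phi_{T,s+1}\D_s\tilde g_s\Big\|^2=o(1/N).
\end{equation}
Consider the event that
$\|\sum_{j\in I}\tilde\A_j\|+\|\sum_{j\in I}\tilde g_j\|\le q^2\sqrt{|I|}$ for every
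interval $I$ of iterations. Such an interval splits into at most $K+2$ intervals of
samples. By \eqref{eq:poisson}, Azuma's inequality and a union bound, the event fails
with probability at most $CN^2e^{-aq^4}$. Both vectors in \eqref{eq:lin} always have
norm at most $e^{Cq^3}$, so the failure contributes $o(1/N)$. We work on the event.

Fix $k_0$, and define
\[
\bar e=\max_{k_0\le k\le T}\|e_k\|,\qquad
\Lambda=\max_{k_0\le k<l\le T}\frac{\|e_l-e_k\|}{\sqrt{(l-k)/N}},\qquad
\varepsilon=\frac{q^8}{\sqrt N}.
\]
For $I=[k,l)\subseteq[k_0,T)$ let $J(I)=\sum_{j\in I}\tilde\A_j(e_j-e_k)$. We use the
halving argument of Young integration. For $k<m<l$,
\[
J([k,l))=J([k,m))+J([m,l))+\Big(\sum_{j\in[m,l)}\tilde\A_j\Big)(e_m-e_k),
\]
and the last term has norm at most $q^2\Lambda|I|/\sqrt N$. As $J$ vanishes on single
points, $\lceil\log_2|I|\rceil\le q$ rounds of halving give
$\|J(I)\|\le q^3\Lambda|I|/\sqrt N$. Thus
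\begin{equation}\label{eq:young}
\Big\|\sum_{j\in I}\tilde\A_je_j\Big\|\le Cq^2(\bar e+q\Lambda)\sqrt{|I|}.
\end{equation}
Now sum \eqref{eq:err} over $I$, and use \eqref{eq:abel} with $\|\D\|_\var\le Cq^3/N$.
We obtain
\[
\Lambda\le Cq^3\bar e+Cq^5N^{-1/2}(1+\bar e+q\Lambda).
\]
Since $q^6/\sqrt N\to0$, it follows that $\Lambda\le Cq^3(\bar e+\varepsilon)$. The right
side of \eqref{eq:young} is then at most $Cq^6(\bar e+\varepsilon)\sqrt N$. Next, write
\begin{equation}\label{eq:voc}
e_k=\Phi_{k,k_0}e_{k_0}+\sum_{s=k_0}^{k-1}\Phi_{k,s+1}\D_s\tilde g_s
-\sum_{s=k_0}^{k-1}\Phi_{k,s+1}\D_s\tilde\A_se_s .
\end{equation}
By \eqref{eq:Phi}, the sequence $s\mapsto\Phi_{k,s+1}\D_s$ has $\|\cdot\|_\var$ at most
$Cq^6/N$. So the first sum in \eqref{eq:voc} has norm at most $C\varepsilon$, and the
second at most $Cq^4\varepsilon(\bar e+\varepsilon)$. Since $q^4\varepsilon\to0$, we get
$\bar e\le C(\|e_{k_0}\|+\varepsilon)$. The second sum is thus at most
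$Cq^4\varepsilon(\|e_{k_0}\|+\varepsilon)$.

We apply this twice. The $\beta_j$ are uniformly small and sum to at least $d_2q-c_2$.
By \eqref{eq:Phi} there is a $k_1$ with $\|\Phi_{k_1,0}\|\le1/N$ and
$\|\Phi_{T,k_1}\|\le1/N$. The choice $k_0=0$ gives $\|e_{k_1}\|\le Cq^4\varepsilon$, and
shows that the terms $s<k_1$ of the sum in \eqref{eq:lin} add up to $O(1/N)$. The
choice $k_0=k_1$ then bounds the norm in \eqref{eq:lin} by
$C/N+Cq^8\varepsilon^2\le Cq^{24}/N=o(N^{-1/2})$. This proves \eqref{eq:lin}.

\emph{Step 3: separating the two variables.} Take one residual of the sum in
\eqref{eq:lin}, and subtract the corresponding sum in the lemma. The difference has the
form $\sum_s\mathbf E_s\tilde g_s$ with deterministic matrices $\mathbf E_s$. By
Assumption \ref{as:1}, $\|\E[g(\xi_t)g(\xi_{t'})^\top]\|\le Ce^{-a|t-t'|}$, and each
sample is used at most $\lceil K\rceil$ times. Hence
\[
\E\Big\|\sum_s\mathbf E_s\tilde g_s\Big\|^2\le C\sum_s\|\mathbf E_s\|_F^2
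=C\,\E\Big\|\sum_s\mathbf E_s\omega_s\Big\|^2,
\]
where the $\omega_s=(\omega_s^1,\omega_s^2)$ are independent standard normal vectors.
It therefore suffices to prove the lemma for the recursion
$z_{k+1}=(\I-\D_k\A)z_k+\D_k\omega_k$, $z_0=0$, with $\omega_k$ in place of
$\tilde g_k$. Let $x_k,y_k$ be its residuals, and let $\alpha=q^3/N$.

In the slow stage, \eqref{eq:mean}, convexity of the square and independence give
\begin{align*}
\E|x_{k+1}|_1^2&\le(1-a\alpha)\E|x_k|_1^2+C(\beta_k^2/\alpha)\E|y_k|_2^2+C\alpha^2,\\
\E|y_{k+1}|_2^2&\le(1-2a\beta_k)\E|y_k|_2^2+C\beta_k\E|x_k|_1^2+C\beta_k^2 .
\end{align*}
Put $C_1=2C/a$ and $C_2=C(C_1+1)/(2a)$. As $\beta_k/\alpha\to0$, induction shows that
$\E|x_k|_1^2\le C_1\alpha$ and $\E|y_k|_2^2\le C_2\alpha$. Thus
$\E\|z_k\|^2=O(\alpha)$ for $k\le T_2$.

In the fast stage $y_k$ is constant and
$x_{k+1}=(\I-\alpha_k\A_{11})x_k+\alpha_k\omega_k^1$. By Lemma \ref{lem:profile},
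$x_{T_2}$ contributes $O(N^{-2})$ to $x_T$ in $L^2$. This proves the claim for $x_T$.

For $y_T=y_{T_2}$, the slow stage gives
$\A_{11}x_k=\omega_k^1-(z_{k+1}^1-z_k^1)/\alpha$, and so
\[
y_{k+1}=(\I-\beta_k\Delta)y_k+\beta_k(\omega_k^2-\B\omega_k^1)
+\frac{\beta_k}\alpha\B(z_{k+1}^1-z_k^1).
\]
Therefore
\[
y_T-\sum_{k<T_2}\U_{2,k}(\omega_k^2-\B\omega_k^1)
=\frac1\alpha\sum_{k<T_2}\U_{2,k}\B(z_{k+1}^1-z_k^1).
\]
By \eqref{eq:abel} and Lemma \ref{lem:profile}, the right side has $L^2$ norm at most
$C\sqrt\alpha/(\alpha N)=Cq^{-3/2}N^{-1/2}$. \qed

\section{Conclusion}
We have found how the accuracy of the last iterates of linear two-time-scale {\sf SA}
depends on the number of passes over a trajectory. For large condition numbers it is
governed by the single quantity $\log(\kappa_1\kappa_2)/K$, through the function $F$.
The result concerns the leading term as $N\to\infty$, for a known $N$ and for step
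sizes that do not overshoot. We do not know the minimax ratio when $\A_{11}$ or
$\Delta$ is not symmetric, although Theorem \ref{thm:cov} gives an upper bound for each
such problem. Orders and step sizes that depend on the samples are also left open.

\appendix
\section{Proof of Lemma \ref{lem:aux}}
We have $\cosh(x/2)=\prod_{n\ge0}\big(1+x^2/(\pi^2(2n+1)^2)\big)$. Hence
$4f(x)=\E e^{-\Theta x^2}$, where $\Theta>0$ is a sum of independent exponential
variables, two of each rate $\pi^2(2n+1)^2$.

Let $s_{2n-1}=s_{2n}=(nh)^2$ for $n\ge1$. Let $E_j$ be exponential with rate $s_j$,
independent of one another and of $\Theta$. For $j\ge0$ define
\[
\Theta_j=\Theta-\sum_{l>j}E_l,\qquad Q_j(x)=\prod_{l>j}\Big(1-\frac{x^2}{s_l}\Big),\qquad
r_j(x)=Q_j(x)\,\E\big[e^{-x^2\Theta_j};\,\Theta_j\ge0\big].
\]
The sum and the product converge because $\sum_l1/s_l<\infty$. For $u\ge0$ and $s>0$,
\[
\Big(1-\frac{x^2}s\Big)\int_0^use^{-st}e^{-x^2(u-t)}\,dt=e^{-x^2u}-e^{-su}.
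\]
Now $\Theta_{j-1}=\Theta_j-E_j$, with $E_j$ independent of $\Theta_j$. It follows that
$r_{j-1}=r_j-a_jQ_j$, where $a_j=\E[e^{-s_j\Theta_j};\Theta_j\ge0]\ge0$. As
$j\to\infty$ we have $r_j\to4f$ pointwise. Therefore
\[
f=f_0+r,\qquad f_0=\frac14\sum_{j\ge1}a_jQ_j,\qquad r=\frac{r_0}4 ,
\]
and setting $x=0$ shows that $\sum_ja_j\le1$. Since
$Q_0(x)=\big(\sin(\pi x/h)/(\pi x/h)\big)^2$, the function $r$ is continuous,
nonnegative and $O(x^{-2})$, and it vanishes at $nh$ for every integer $n\ne0$.

Let $\chi_n$ be the characteristic function of the probability density proportional
to $\cos^{2n}(h\omega/2)$ on $|\omega|\le\pi/h$. Then
$\chi_0(x)=\sin(\pi x/h)/(\pi x/h)$, and two integrations by parts give
$(1-x^2/(nh)^2)\chi_n=\chi_{n-1}$. Thus $Q_{2n}=\chi_n^2$ and
$Q_{2n+1}=\chi_n\chi_{n+1}$. So $f_0$ is the Fourier transform of a finite positive
measure on $[-2\pi/h,2\pi/h]$. In particular it is positive definite.

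Finally, $f_0=f-r$ is continuous and $O(x^{-2})$. Its Fourier transform is then
continuous, and it vanishes for $|\omega|\ge2\pi/h$. Poisson summation gives
\[
1-\int r=\int f_0=h\sum_{n\in\Z}f_0(nh)=F(h)-h\,r(0),
\]
which is the required identity. \qed

\end{document}
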